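\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\QED}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\sR}{\mathbf{R}}
\newcommand{\sZ}{\mathbf{Z}}
\newcommand{\Hl}{\underline{H}}
\newcommand{\Hu}{\overline{H}}
\newcommand{\Il}{\underline{I}}
\newcommand{\Iu}{\overline{I}}
\newcommand{\pl}{\underline{\varphi}}
\newcommand{\pu}{\overline{\varphi}}
\newcommand{\hull}{{\sqcup}}
\newcommand{\nth}{\frac{1}{n}}
\newcommand{\lsn}{\limsup_{n\to\infty}}
\newcommand{\lin}{\liminf_{n\to\infty}}

\title{\bf A Short Information-Spectrum Proof of\\ Han's Reduction Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

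\noindent
{\bf Abstract:}\ Han's reduction theorem concerns a sequence of real random variables that is $C$-tight and $\sigma$-convergent. It identifies the closed convex hulls of the lower and upper information-spectrum (IS) rate functions with the Fenchel-Legendre transforms of the superior and inferior limits of the normalized cumulant generating function. Hence each IS rate function is of Cram\'er-G\"artner-Ellis type exactly when it is closed and convex. In this paper we give a self-contained proof of about one page, under the same assumptions. Instead of estimating the exponential integral over a finite cover, we look at a single point, the limit superior in probability of the exponentially tilted source.

\section{Introduction}

The purpose of this paper is to give a short answer to a basic question of large deviation theory: when can a rate function be computed from the cumulant generating function? Han \cite{han} studied this question for {\em general} sources, which need not be stationary or ergodic and need not obey a large deviation principle (LDP). Such a source has a pair $\Hl,\Hu$ of IS rate functions. Han's main result, the {\em reduction theorem} \cite[Theorem 5.5]{han}, says that for a $C$-tight and $\sigma$-convergent source the Fenchel-Legendre transform recovers precisely the closed convex hulls of $\Hl$ and $\Hu$.

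The proof in \cite{han} first truncates the exponential integral to a compact interval and estimates it over finite covers. It then exchanges a limit with a supremum, using convex hulls of approximate rate functions and their nested level sets. The covering estimate is carried out again for the inferior limit. A separate lemma removes the truncation, and the biconjugation theorem finishes the argument.

Several related results are known. The prototype is Varadhan's integral lemma \cite{varadhan}, \cite[Theorem 4.3.1]{dz}, which assumes an LDP with a good rate function. Without an LDP, Chen \cite{chen} gave bounds of G\"artner-Ellis type, and Comman \cite[Theorem 1]{comman} gave variational formulas for the superior and inferior limits of exponential integrals. Kupper and Zapata \cite{kz} developed such formulas for abstract max-stable functionals. The part of the reduction theorem that concerns $\Hl$ belongs to this circle of ideas. Recently Borovkov \cite[Theorem 3(i)]{borovkov} treated truncated integrals on $\sR^d$ in the case $\Hl=\Hu$. The upper bounds in \cite{dz}, \cite[Theorem 2]{comman} and \cite{borovkov} all come from summing over a finite cover. For the part that concerns $\Hu$ under $\sigma$-convergence, we know of no earlier proof other than Han's.

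Our proof replaces the cover by one explicit point. Suppose that the measures $e^{n(\theta z-c)}P_{Z_n}(dz)$ have mass at least one. Let $R$ be the threshold beyond which their right tails tend to zero; it is finite by $C$-tightness. The mass of an open interval around $R$ cannot tend to zero, and this already gives $\Hl(R)\le\theta R-c$. For $\Hu$ we take the same threshold along the subsequences supplied by $\sigma$-convergence and pass to a cluster point. There are no covers, no principle of the largest term, no truncated rate functions, and no theorems of convex analysis. Infinite values of the rate functions need no separate treatment.

The ingredients are classical. Exponential tilting goes back to Cram\'er, and the easy inequality is Chernoff's bound. The threshold is the {\em limit superior in probability} of Han and Verd\'u \cite{hv,book}, here applied to tilted measures. The cluster point does the job of the nested intervals in \cite{han}. Half-lines and the dual form of the identity are also the tools of Cerf and Petit \cite{cp} in their short proof of Cram\'er's theorem for i.i.d.\ variables. Our contribution is the use of the threshold in place of the covering argument. It relies on the order of the real line, which is the setting of the reduction theorem.

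In Section \ref{sec:def} we recall the definitions. In Section \ref{sec:main} we state the basic formula for the cumulant generating functions and deduce the reduction theorem from it. Section \ref{sec:ex} shows by examples that neither assumption can simply be omitted. In Section \ref{sec:gen} we note that the same argument gives Han's two general large deviation theorems on $\sR$. Finally, Section \ref{sec:proofs} contains the deferred proofs. The complete proof of the reduction theorem consists of Section \ref{sub:main} and the few lines after Theorem \ref{thm:red}.

\section{General Sources and Their Rate Functions}\label{sec:def}

All the notions in this section are from \cite{han}. A {\em general source} is an arbitrary sequence $\sZ=\{Z_n\}_{n=1}^\infty$ of random variables with values in $\sR=(-\infty,+\infty)$. The law of $Z_n$ is written $P_{Z_n}$. Logarithms are natural, with $\log0=-\infty$. Fix numbers $\pi_1>\pi_2>\cdots\to0$ and put
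\[
\Phi_i(R)=(R-\pi_i,R+\pi_i),\qquad
f_{n,i}(R)=-\nth\log\Pr\{Z_n\in\Phi_i(R)\}\in[0,+\infty].
\]

\begin{definition}{\rm (IS rate functions)}
Let
\[
\Hl_i(R)=\lin f_{n,i}(R),\qquad \Hu_i(R)=\lsn f_{n,i}(R).
\]
Both are nondecreasing in $i$. Their limits $\Hl(R)$ and $\Hu(R)$ as $i\to\infty$ are the lower and upper IS rate functions of $\sZ$.
\end{definition}

\begin{definition}{\rm ($C$-tight)}
The source $\sZ$ is $C$-tight if
\begin{equation}\label{eq:C}
\lim_{K\to\infty}\lsn\nth\log\int_{|z|>K}e^{n\theta z}P_{Z_n}(dz)=-\infty
\quad(\forall\theta\in\sR).
\end{equation}
\end{definition}

\begin{definition}{\rm ($\sigma$-convergent)}
The source $\sZ$ is $\sigma$-convergent if, for each $i$, each compact $\mathcal{D}\subset\sR$ and each $\gamma>0$, there is a sequence $n_1<n_2<\cdots$ with
\begin{equation}\label{eq:sigma}
f_{n_k,i}(R)\ge\Hu_i(R)-\gamma\quad(\forall R\in\mathcal{D};\ \forall k\ge k_0(R)).
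\end{equation}
\end{definition}

\begin{remark}\rm
The sequence in (\ref{eq:sigma}) may depend on $i$, $\mathcal{D}$ and $\gamma$, and $k_0$ may depend on these as well as on $R$. We assume no uniformity in $i$ or in $R$.
\end{remark}

\section{Cumulant Generating Functions and the Reduction Theorem}\label{sec:main}

For $\theta\in\sR$ put
\[
\varphi_n(\theta)=\nth\log\int e^{n\theta z}P_{Z_n}(dz),\qquad
\pu(\theta)=\lsn\varphi_n(\theta),\qquad
\pl(\theta)=\lin\varphi_n(\theta).
\]
The basic formula is the following (cf.\ \cite[Theorem 5.3]{han} and the remark after it).

\begin{theorem}\label{thm:basic}
If $\sZ$ is $C$-tight, then
\begin{equation}\label{eq:b1}
\pu(\theta)=\sup_R\,(\theta R-\Hl(R))\quad(\forall\theta\in\sR).
\end{equation}
If $\sZ$ is $C$-tight and $\sigma$-convergent, then also
\begin{equation}\label{eq:b2}
\pl(\theta)=\sup_R\,(\theta R-\Hu(R))\quad(\forall\theta\in\sR).
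\end{equation}
In both formulas the inequality ``$\ge$'' holds for every source.
\end{theorem}

We prove this in Section \ref{sub:main}. To invert the formulas we use two more definitions from \cite{han}.

\begin{definition}
The rate functions of Cram\'er-G\"artner-Ellis type are
\[
\Il(R)=\sup_\theta\,(\theta R-\pu(\theta)),\qquad
\Iu(R)=\sup_\theta\,(\theta R-\pl(\theta)).
\]
\end{definition}

\begin{definition}\label{def:hull}{\rm (cf.\ Rockafellar \cite{rock})}
The closed convex hull $\hull f$ of $f:\sR\to[0,+\infty]$ is the pointwise supremum of the affine minorants of $f$. The function $f$ is closed and convex if $\hull f=f$.
\end{definition}

\begin{theorem}\label{thm:red}{\rm (Reduction theorem: Han \cite{han})}
Let $\sZ$ be $C$-tight and $\sigma$-convergent. Then
\begin{equation}\label{eq:red}
\hull\Hl(R)=\Il(R),\qquad\hull\Hu(R)=\Iu(R)\quad(\forall R\in\sR).
\end{equation}
Consequently,

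\smallskip
1) $\Hl=\Il$ on $\sR$ if and only if $\Hl$ is closed and convex;

2) $\Hu=\Iu$ on $\sR$ if and only if $\Hu$ is closed and convex.

\smallskip\noindent
The assertions about $\Hl$ need only $C$-tightness.
\end{theorem}

\noindent{\em Proof}:\ By (\ref{eq:b1}), the affine function $R\mapsto\theta R-c$ is a minorant of $\Hl$ if and only if $c\ge\pu(\theta)$. Therefore
\[
\hull\Hl(R)=\sup\{\theta R-c:\ \theta,c\in\sR,\ c\ge\pu(\theta)\}=\Il(R).
\]
In the same way (\ref{eq:b2}) gives $\hull\Hu=\Iu$. Assertions 1) and 2) now restate Definition \ref{def:hull}.\QED

\section{Examples}\label{sec:ex}

{\em A.\ A source that is not $C$-tight:}

\medskip
Let $Z_n=n$ with probability $e^{-n}$, and $Z_n=0$ otherwise. Then $f_{n,i}(R)\to0$ if $0\in\Phi_i(R)$, and otherwise $f_{n,i}(R)=+\infty$ for large $n$. So the source is $\sigma$-convergent, and $\Hl=\Hu$ is the closed convex function equal to $0$ at the origin and to $+\infty$ elsewhere. However, $\varphi_n(\theta)$ tends to $0$ for $\theta\le0$ and to $+\infty$ for $\theta>0$. Hence $\Il(1)=\Iu(1)=0$, and both identities in (\ref{eq:red}) fail.

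\bigskip\noindent
{\em B.\ A source that is not $\sigma$-convergent:}

\medskip
Let $Z_n=0$ for even $n$, and let $Z_n$ be uniform on $\{-1,1\}$ for odd $n$. This source is bounded, hence $C$-tight. Every sufficiently short interval has probability zero for infinitely many $n$, so $\hull\Hu=\Hu\equiv+\infty$. On the other hand $\pl\equiv0$, so $\Iu(0)=0$, and the second identity in (\ref{eq:red}) fails.

\section{Note on Generalizations}\label{sec:gen}

The proof of Theorem \ref{thm:basic} also applies to an integral over part of the line. This extension is not used for the reduction theorem. For a Borel set $\Gamma\subset\sR$, with interior $\Gamma^\circ$ and closure $\overline\Gamma$, let $\pu_\Gamma(\theta)$ and $\pl_\Gamma(\theta)$ be the superior and inferior limits of $\nth\log\int_\Gamma e^{n\theta z}P_{Z_n}(dz)$.

\begin{theorem}\label{thm:gen}
Fix $\theta$ and $\Gamma$. Suppose that the limit relation in {\rm (\ref{eq:C})} holds for this $\theta$ with the integral restricted to $\Gamma\cap\{|z|>K\}$. Then
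\[
\sup_{R\in\Gamma^\circ}(\theta R-\Hl(R))\le\pu_\Gamma(\theta)\le\sup_{R\in\overline\Gamma}\,(\theta R-\Hl(R)).
\]
If in addition $\sZ$ is $\sigma$-convergent, then
\[
\sup_{R\in\Gamma^\circ}(\theta R-\Hu(R))\le\pl_\Gamma(\theta)\le\sup_{R\in\overline\Gamma}\,(\theta R-\Hu(R)).
\]
The two lower bounds need neither assumption.
\end{theorem}

The proof is in Section \ref{sub:gen}. Exponential tightness is (\ref{eq:C}) at $\theta=0$, so the case $\theta=0$ gives the two general large deviation theorems \cite[Theorems 2.1 and 2.2]{han}. For bounded $\Gamma$ the tail assumption is automatic. Taking $\Gamma=[-K,K]$ and letting $K\to\infty$ gives \cite[Theorem 5.2]{han}.

\begin{remark}\rm
The truncated formula in \cite[Theorem 5.1]{han} (arXiv version) asserts that $\pu_\Gamma(\theta)$ equals the upper bound above whenever $\Gamma$ is a compact interval. This can fail because of the endpoints. For $Z_n=1+1/n$ and $\Gamma=[-1,1]$ we have $\pu_\Gamma(\theta)=-\infty$, although $\Hl(1)=0$. The discrepancy disappears as the interval grows, so it does not affect the statement of the reduction theorem.
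\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:basic}}\label{sub:main}

If $N$ is an infinite set of positive integers, a limit over $n\in N$ means a limit as $n\to\infty$ within $N$.

\begin{lemma}\label{lem}
Let $\nu_n$ $(n\in N)$ be Borel measures on $\sR$, possibly infinite, with $\nu_n(\sR)\ge1$ and $\lim_{n\in N}\nu_n(\{|z|>K\})=0$ for some $K>0$. Then the point
\[
R_N=\inf\Big\{x\in\sR:\ \lim_{n\in N}\nu_n([x,\infty))=0\Big\}
\]
lies in $[-K,K]$, and $\limsup_{n\in N}\nu_n(\Phi_i(R_N))>0$ for every $i$.
\end{lemma}

\noindent{\em Proof}:\ The set in braces contains every $x>K$. It contains no $x\le-K$, because $\nu_n(\sR)\ge1$. Thus $|R_N|\le K$. By the definition of $R_N$, the mass of $[R_N+\pi_i,\infty)$ tends to zero along $N$, while the mass of $[R_N-\pi_i/2,\infty)$ does not. The difference of these two half-lines is contained in $\Phi_i(R_N)$.\QED

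Now fix $\theta\in\sR$. For a real number $c$, consider the tilted measures
\[
\nu_n(A)=\int_A e^{n(\theta z-c)}P_{Z_n}(dz),\qquad\text{so that}\quad\nth\log\nu_n(\sR)=\varphi_n(\theta)-c.
\]
Since $|\theta z-\theta R|\le|\theta|\pi_i$ on $\Phi_i(R)$, we have for all $n,i,R$
\begin{equation}\label{eq:tilt}
\theta R-c-f_{n,i}(R)-|\theta|\pi_i
\ \le\ \nth\log\nu_n(\Phi_i(R))
\ \le\ \theta R-c-f_{n,i}(R)+|\theta|\pi_i .
\end{equation}

\medskip\noindent
{\em Step 1: ``$\ge$'' in {\rm (\ref{eq:b1})} and {\rm (\ref{eq:b2})}.}

The middle term of (\ref{eq:tilt}) is at most $\varphi_n(\theta)-c$, so
\[
\varphi_n(\theta)\ge\theta R-f_{n,i}(R)-|\theta|\pi_i .
\]
Take the superior or the inferior limit in $n$, and then let $i\to\infty$. This gives $\pu(\theta)\ge\theta R-\Hl(R)$ and $\pl(\theta)\ge\theta R-\Hu(R)$ for every $R$.

\bigskip\noindent
{\em Step 2: ``$\le$'' in {\rm (\ref{eq:b1})}.}

It suffices to find, for each real $c<\pu(\theta)$, a point $R$ with $\Hl(R)\le\theta R-c$. The set $N_0=\{n:\nu_n(\sR)\ge1\}$ is infinite. By $C$-tightness, choose $K>0$ for which the superior limit in (\ref{eq:C}) is less than $c$; then $\nu_n(\{|z|>K\})\to0$. So Lemma \ref{lem} applies, with this one $K$, to every infinite $N\subset N_0$. It shows that at $R=R_N$ the middle term of (\ref{eq:tilt}) has a nonnegative superior limit along $N$. Hence
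\begin{equation}\label{eq:key}
\liminf_{n\in N}f_{n,i}(R_N)\le\theta R_N-c+|\theta|\pi_i\quad(\forall i).
\end{equation}
The left-hand side is at least $\Hl_i(R_N)$. Letting $i\to\infty$ with $N=N_0$, we see that $R=R_{N_0}$ is the required point.

\bigskip\noindent
{\em Step 3: ``$\le$'' in {\rm (\ref{eq:b2})}.}

It suffices to find, for each real $c<\pl(\theta)$, a point $R$ with $\Hu(R)\le\theta R-c$. Take $K$ and $N_0$ as in Step 2; now $N_0$ contains all large $n$. For each $i\ge1$, let $N_i$ be the sequence given by $\sigma$-convergence for $\mathcal{D}=[-K,K]$ and $\gamma=\pi_i$, with its finitely many terms outside $N_0$ removed. At the point $R_i=R_{N_i}\in[-K,K]$, inequalities (\ref{eq:sigma}) and (\ref{eq:key}) give
\[
\Hu_i(R_i)\le\theta R_i-c+(|\theta|+1)\pi_i .
\]
Choose a subsequence of the $R_i$ that converges to some $R$, and fix $j$. For all large $i$ in this subsequence we have $\Phi_i(R_i)\subset\Phi_j(R)$, and therefore $\Hu_j(R)\le\Hu_i(R_i)$. In the limit, $\Hu_j(R)\le\theta R-c$. Letting $j\to\infty$ completes the proof.\QED

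\subsection{Proof of Theorem \ref{thm:gen}}\label{sub:gen}

Repeat Steps 1--3 with $\nu_n(A\cap\Gamma)$ in place of $\nu_n(A)$, and with $\pu_\Gamma,\pl_\Gamma$ in place of $\pu,\pl$. Step 1 uses only the left inequality of (\ref{eq:tilt}), which remains true for $R\in\Gamma^\circ$ and large $i$. Steps 2 and 3 use only the right inequality, which remains true for all $R$ and $i$. By Lemma \ref{lem}, every $\Phi_i(R_N)$ meets $\Gamma$. So the points $R_N$, and the limit point in Step 3, belong to $\overline\Gamma$.\QED

\end{document}
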